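# An Exact Sample from Any One of $m$ Hypotheses Can Be Drawn with $O(m)$ Nats of Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondents hold independent letters drawn from one of $m$ known distributions on a finite alphabet. Leakage is the mutual information between their letters and their reports, and it must be small under every hypothesis. We construct a sequentially interactive protocol that outputs an exact sample of the unknown distribution with total leakage at most $Cm$ nats, where $C$ is an absolute constant. Every test on $n$ raw samples can therefore be reproduced, with identical error probabilities, at total leakage $Cmn$. This order is optimal in the worst case. For an unknown mixture of the $m$ distributions, $Cm\log^2(2m)$ nats per sample suffice. The expected number of respondents is finite but depends on the distributions, so the resulting sample-size factor $O(m/\epsilon)$, at leakage $\epsilon$ per respondent, holds in the limit $\epsilon\to0$.

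For two hypotheses we determine the exact worst-case tradeoff of memoryless mechanisms at every privacy level: turning a fraction $c$ of the reports into exact samples, and erasing the rest, costs $c\log2+\log\frac1{1-c}$ nats per respondent. For three hypotheses, the leakage per sample of non-interactive protocols is unbounded.

## I. INTRODUCTION

A statistician who receives only randomized reports wants to know how much more data a test will need. Liao, Sankar, Tan and Calmon [1] studied this question with mutual information as the privacy measure. They maximized the Chernoff–Stein exponent over memoryless mechanisms whose leakage is bounded under both hypotheses, and solved a quadratic approximation of that problem for small leakage. They proposed multiple hypotheses and other privacy regimes as next steps, and extended the approximation to $m$ hypotheses in [2].

This paper bounds the cost of privacy for all tests at once. We ask how much information must be leaked to produce one exact sample of the unknown distribution. Given such samples, any procedure designed for raw data runs unchanged, including Neyman–Pearson tests, sequential tests and tests with unequal error protection.

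The obvious methods give no uniform bound. Disclosing a letter leaks its entropy. Identifying the hypothesis first is arbitrarily expensive when hypotheses are close. Rounding the likelihood ratios changes the distribution. Nevertheless, we show that the worst-case leakage per sample is of order $m$, whatever the finite alphabet and the likelihood ratios, provided questions may depend on earlier answers and enough respondents are available. Two hypotheses need no interaction, and for them we find the sharp constant. Three hypotheses need it.

**Related work:** Acharya, Canonne and Tyagi [3] introduced the reduction of distributed inference to exact simulation. They treat arbitrary distributions, at a cost that grows with the alphabet. Approximate sampling under central differential privacy is studied in [4].

For two hypotheses, quantizers with a fixed number of outputs lose a logarithmic factor in the worst case [5], [6], [7]. Under local differential privacy the sample size can be squared [8]. Thus neither constraint allows a distribution-free overhead. Pensia, Jog and Loh [6] also give upper and lower bounds for $m$-ary identification from short messages. Kazemi, Pensia and Jog [7] show that, for two hypotheses, sequential interaction saves at most a constant factor. To our knowledge, no bound on the leakage of exact sampling that depends only on $m$ was known.

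Our proofs use Bernoulli factories [9], [10], [11], Bernoulli races [12], zonoid trimmed regions [13] and the exponential test channel of Verdú [14]. Proposition 1 adapts the geometric examples of [5], [6]. The lower bound in Proposition 2 is a standard argument in the style of [15], [16].

## II. NOTATION

Logarithms are natural unless a base is shown. Distributions are row vectors on a finite alphabet $\mathcal X$, and $pf=\sum_xp(x)f(x)$. A mechanism is a stochastic matrix $W$. On input distribution $p$ it has output distribution $pW$ and mutual information $I(p,W)$. Relative entropy is denoted by $D$, the erasure symbol by $\perp$, and the point mass at $\perp$ by $\delta_\perp$. The letter $C$ denotes absolute constants, which may change from line to line.

## III. SYSTEM MODEL

The hypotheses are known distributions $p_1,\dots,p_m$ on $\mathcal X$, with $m\ge2$. Letters that have probability zero under all of them are discarded. For a probability vector $\theta$, put $p_\theta=\sum_k\theta_kp_k$. Respondents hold i.i.d. letters $X_1,X_2,\dots$ with law $p_\theta$, where $\theta\in\mathcal H$ is unknown. In the *simple case*, $\mathcal H$ consists of the $m$ unit vectors. In the *mixture case*, it is the whole simplex.

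In [1], every respondent applies the same mechanism. With equal budgets, the design problem is

$$\max_W\ D(p_1W\|p_2W)\quad\text{subject to}\quad I(p_k,W)\le\epsilon,\quad k=1,2.\tag{1}$$

We also allow *sequentially interactive protocols*. At step $t$, the analyst uses public randomness and the earlier reports either to stop or to select a mechanism $W_t$. Respondent $t$ passes $X_t$ through $W_t$, publishes the result, and is not consulted again. The transcript $\Pi$ consists of the public randomness and all reports, and the output is a function of $\Pi$. A protocol is *non-interactive* if the mechanisms and the number of respondents depend on the public randomness alone.

The *leakage* under $\theta$ is

$$\mathcal L_\theta=I(X_1,X_2,\dots;\Pi)=\sum_tI(X_t;\Pi)=\mathbb E_\theta\sum_tI(p_\theta,W_t).\tag{2}$$

The equalities follow from the chain rule, because $X_t$ is independent of the past and affects the future only through its report. By (2), leakage is the expectation of a nonnegative additive cost. It therefore adds over subprotocols and obeys Wald's identity. Similarly, the laws $P_k$ of the transcript under the hypotheses $p_k$ satisfy

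$$D(P_k\|P_j)=\mathbb E_k\sum_tD(p_kW_t\|p_jW_t).\tag{3}$$

An *exact sampler* is a protocol that, for every $\theta\in\mathcal H$, consults finitely many respondents in expectation and outputs a letter with law $p_\theta$.

## IV. MAIN RESULTS

The first result settles memoryless exact sampling for two hypotheses. The second shows that it does not extend to three. The main result, Theorem 2, removes this obstacle by interaction.

**Theorem 1.** *Let $0\le c<1$ and*

$$\kappa(c)=c\log2+\log\frac1{1-c}.$$

*For any $p_1,p_2$ on a finite alphabet, there is a mechanism $W$ from $\mathcal X$ to $\mathcal X\cup\{\perp\}$ such that every mixture $p$ of $p_1$ and $p_2$ satisfies*

$$pW=c\,p+(1-c)\,\delta_\perp\tag{4}$$

*and $I(p,W)\le\kappa(c)$. No smaller bound holds for all pairs, even if only $I(p_1,W)$ is constrained.*

*Remark 1.* The unerased reports are i.i.d. samples of $p$, so $n$ samples take $n/c$ respondents on average. Every $f$-divergence between the hypotheses is multiplied by exactly $c$. If $\kappa(c)=\epsilon$, then $c\ge1-e^{-\epsilon/(1+\log2)}$, and the value of (1) is at least $cD(p_1\|p_2)$. The sharpness claim concerns (4), not the relative entropy alone.

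**Proposition 1.** *For every $L>0$ there are three distinct distributions of full support on a finite alphabet such that every mechanism $W$ satisfies*

$$D(p_2W\|p_1W)\le\frac{I(p_1,W)+I(p_3,W)}{2L}\,D(p_2\|p_1).\tag{5}$$

*Any non-interactive protocol that outputs $n$ independent exact samples then leaks at least $Ln$ under $p_1$ or $p_3$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for any $p_1,\dots,p_m$ on a finite alphabet:*

1. *in the simple case, there is a sequentially interactive exact sampler with $\mathcal L_\theta\le Cm$ for all $\theta\in\mathcal H$, in which each respondent reports one bit;*
2. *in the mixture case, there is a sequentially interactive exact sampler with $\mathcal L_\theta\le Cm\log^2(2m)$ for all $\theta\in\mathcal H$.*

**Corollary 1.** *Let $L$ be the bound in either part of Theorem 2, and let $K_\theta$ be the expected number of respondents that the sampler consults.*

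1. *The output law of any procedure on raw samples can be reproduced exactly, with leakage at most $L$ times its expected sample size.*
2. *A procedure on $n$ raw samples can be reproduced from a fixed population of $\lceil Ln/\epsilon\rceil$ respondents, with $I(X_i;\Pi)\le\epsilon$ for each of them, up to total variation error $\epsilon K_\theta/L$.*

*Remark 2.* The error in part 2 vanishes as $\epsilon\to0$, uniformly in $n$. The number $K_\theta$ depends on the distributions.

**Proposition 2.** *For every $m\ge2$ there are $m$ distributions with the following properties. Any protocol that outputs $n$ independent exact samples leaks at least $(m-1)n/4$ under $p_m$. For $n\ge256\log m$, some test on $n$ raw samples has error at most $e^{-n/64}$ under every hypothesis, and any protocol with this guarantee leaks at least $(m-1)n/50$ under $p_m$.*

## V. PROOFS OF THE MAIN RESULTS

### A. Proof of Theorem 1

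*Upper bound.* We may assume $p_1\ne p_2$ and $c>0$. The set $\mathcal W$ of mechanisms satisfying (4) for all mixtures is compact and convex, and it contains the erasure channel. The function $I(p,W)$ is continuous, concave in $p$ and convex in $W$. By the minimax theorem, it suffices to show that $\min_{W\in\mathcal W}I(p,W)\le\kappa(c)$ for each mixture $p$. By continuity, we may assume that both weights of $p$ are positive.

Put $z=(p_2-p_1)/p$ and $z(\perp)=0$. Let $X\sim p$, and let $\hat X$ be the output of $W$. Since $p$ and $p_2-p_1$ span the same space as $p_1$ and $p_2$, we have $W\in\mathcal W$ if and only if

$$\hat X\sim cp+(1-c)\delta_\perp,\qquad\mathbb E[z(X)\mid\hat X]=z(\hat X).\tag{6}$$

Choose step functions $\xi_+,\xi_-:[0,\infty)\to\mathcal X$ that map the unit exponential law to $p(\cdot\mid z>0)$ and $p(\cdot\mid z\le0)$ respectively, with $|z\circ\xi_\pm|$ nondecreasing. Take three independent variables:

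- a sign $S$ with $\mathbb P(S=+)=p\{z>0\}$;
- a variable $V$ that is $0$ with probability $1-c$ and unit exponential otherwise;
- an exponential variable $E$ with mean $1-c$.

The sum $U=V+E$ is unit exponential, since its Laplace transform is

$$\Big(1-c+\frac c{1+s}\Big)\frac1{1+(1-c)s}=\frac1{1+s}.$$

Hence $X=\xi_S(U)$ has law $p$. Let $Y=\perp$ if $V=0$, and $Y=(S,V)$ otherwise. With $h$ denoting differential entropy,

$$I(X;Y)\le I(S,U;Y)=h(U)-h(E)+cH(S)\le\kappa(c).$$

It remains to obtain $\hat X$ from $Y$. Let $X'=\perp$ if $V=0$, and $X'=\xi_S(V)$ otherwise. This variable has the law required in (6). Put $Z=\mathbb E[z(X)\mid Y]$ and $Z'=z(X')$. Since $U\ge V$, for every $t\ge0$ we have, pointwise,

$$(Z-t)_+\ge(Z'-t)_+,\qquad(-Z-t)_+\ge(-Z'-t)_+.$$

Both variables have mean zero, so $Z$ dominates $Z'$ in the convex order. Strassen's theorem [17] then gives a coupling $(Z,\hat Z)$ in which $\hat Z$ has the law of $Z'$ and $\mathbb E[Z\mid\hat Z]=\hat Z$. Generate $\hat Z$ from $Z$ by this coupling. Then generate $\hat X$ from the law of $X'$ given $z(X')=\hat Z$. The pair $(X,\hat X)$ satisfies (6), and $I(X;\hat X)\le I(X;Y)$.

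*Lower bound.* For $N\ge2$, let $p_1$ be uniform on $\{\pm i/N:1\le i\le N\}$. Let $p_2=p_1(1+z)$, where

$$z(\pm i/N)=\pm\tfrac12(1-N^{-i}).$$

Identify $\perp$ with $0$. Any mechanism satisfying (4) gives (6) with $p=p_1$.

Given $\hat X=i/N>0$, the nonnegative variable $\frac12-z(X)$ has mean $\frac12N^{-i}$. It is at least $\frac12N^{-i+1}$ whenever $X<i/N$, so that event has conditional probability at most $1/N$. The same argument applies to negative outputs.

Take any such mechanisms, and let $N\to\infty$ along a subsequence on which the joint laws converge weakly. In the limit, $X$ is uniform on $[-1,1]$. The output $\hat X$ is uniform with probability $c$ and zero otherwise, and $\hat X(X-\hat X)\ge0$. Mutual information is weakly lower semicontinuous, so it suffices to bound it for this limit.

Put $S=\operatorname{sign}X$, $U=-\log(1-|X|)$ and $V=-\log(1-|\hat X|)$. Then $S$ and $U$ are independent, and $\hat X$ determines $S$ with probability $c$. Also $U-V$ is nonnegative with mean $1-c$. The exponential law maximizes entropy at a given mean, so

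$$I(X;\hat X)\ge I(S;\hat X)+I(U;\hat X)\ge c\log2+1-\big(1+\log(1-c)\big)=\kappa(c).\qquad\blacksquare$$

### B. Proof of Proposition 1

Fix an integer $K\ge8$, and put $k=K^2$ and $N=K16^k$. The alphabet is $\{1,\dots,N\}\times\{\pm1\}$. Let $\mu$ be the probability vector with $\mu_i$ proportional to $4^{-i}$, so that $\mu_i\ge4^{-i}$, and let $\beta=\frac12\sqrt{\mu_N}$. Define

$$p_1(i,s)=\frac{\mu_i}2,\qquad p_2(i,s)=\frac{\mu_i+s\beta\sqrt{\mu_i}}2,\qquad p_3(i,s)=\frac1{2N}.$$

Pinsker's inequality, applied for each $i$, gives $D(p_2\|p_1)\ge N\beta^2/2$.

Write a nonzero column of $W$ as $f(i,s)=f_i+s\Delta_i$. Put $g_i=\Delta_i^2/f_i\le f_i$, with $0/0=0$, and define

$$G=\frac{(\sum_i2^{-i}\Delta_i)^2}{\sum_i4^{-i}f_i},\qquad E_j=p_j(f\log f)-(p_jf)\log(p_jf).$$

Summing $E_j$ over the columns gives $I(p_j,W)$. Summing $\beta^2G$ gives $\chi^2(p_2W\|p_1W)$, which is at least $D(p_2W\|p_1W)$. Thus (5) follows, for large $K$, from

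$$G\le\frac{CN}{\log K}\,(E_1+E_3).\tag{7}$$

By homogeneity, assume $p_3f=1$. With $\phi(t)=t\log t-t+1$, the chain rule and Pinsker's inequality give

$$E_1\ge\tfrac12\sum_i4^{-i}g_i,\qquad NE_3\ge\sum_i\big(\tfrac12g_i+\phi(f_i)\big).$$

Split the indices into $\{i\le2k\}$, $\{i>2k,\ f_i>K\}$ and $\{i>2k,\ f_i\le K\}$. Let $G_1,G_2,G_3$ be obtained by restricting the numerator sum of $G$ to these sets, so that $G\le3(G_1+G_2+G_3)$. By Cauchy–Schwarz,

$$G_1\le\sum_{i\le2k}g_i\le\frac{2N}KE_1,\qquad G_2\le\sum_{f_i>K}f_i\le\frac{NE_3}{\log K-1}.$$

If $f_i\ge\frac12$ for some $i\le k$, the denominator is at least $4^{-k}/2$. Cauchy–Schwarz then gives $G_3\le K4^{-k}\sum_ig_i\le2K4^{-k}NE_3$.

Otherwise, $NE_3\ge k\phi(\frac12)\ge k/7$. With sums over the third set,

$$\Big(\sum_i2^{-i}f_i\Big)^2\le2\sum_i2^{-i}f_i\sum_{j\ge i}2^{-j}K\le4K\sum_i4^{-i}f_i,$$

so $G_3\le4K\le28NE_3/K$. This proves (7).

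In a non-interactive protocol, the law of $(W_t)$ does not depend on the hypothesis. Sum (5) over the respondents and use (2) and (3). Data processing gives $D(P_2\|P_1)\ge nD(p_2\|p_1)$, so the leakages under $p_1$ and $p_3$ sum to at least $2Ln$. $\blacksquare$

### C. Related Lemmas

Put

$$p_0=\frac1m\sum_kp_k,\qquad r_k(x)=\frac{p_k(x)}{p_0(x)},\qquad r_\theta(x)=\sum_k\theta_kr_k(x).$$

The coordinates of the vector $r(x)=(r_1(x),\dots,r_m(x))$ sum to $m$. In particular, $p_\theta\le mp_0$.

For each letter $x$, we will construct an event whose probability is exactly proportional to $r_\theta(x)$. Lemma 1 provides arithmetic for such events. Lemma 2 writes $r(x)$ as a difference of two quantities that are cheap to observe. To subtract cheaply, the subtracted quantity must be $O(r_\theta(x))$ under every hypothesis, even when $r_\theta(x)$ is tiny. Lemma 3 arranges this.

A *coin* is a protocol with output heads or tails. A *clock* with *rate* $a$ and *price* $\rho(a)$ is a coin that has heads probability $\gamma a$ and leakage at most $\gamma\rho(a)$, for a known constant $\gamma>0$. The rate and the price are functions of $\theta\in\mathcal H$. A clock *rings* when it shows heads. Every use of a coin consults fresh respondents.

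We use the following theorem of Huber [11]. For $0<\eta<1$, there is an algorithm that turns i.i.d. flips of unknown bias $q\le(1-\eta)/2$ into one flip of bias exactly $2q$, using at most $19/\eta$ flips in expectation.

**Lemma 1.**

*(a) Constant rates have clocks of price zero. A finite nonnegative combination of rates has a clock whose price is the same combination of their prices.*

*(b) If $0\le f\le1/b$ and $\delta>0$, the rate $y=p_\theta f$ has a clock of price $y\log\frac1{b\delta}+\delta$.*

*(c) Given clocks with rates $a_1,\dots,a_N$, there is a protocol, called a race, that outputs $l$ with probability $a_l/\sum_ja_j$. Its leakage is at most $\sum_j\rho(a_j)/\sum_ja_j$. This holds for each $\theta$ with $\sum_ja_j>0$.*

*(d) Suppose that clocks satisfy $a\le(1-\eta)u$ on $\mathcal H$, where $0<\eta<1$. There is a coin that, whenever $u>0$, has heads probability $a/u$ and leakage at most $76(\rho(a)+\rho(u))/(\eta u)$.*

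*Proof.* (a) A constant rate needs only public randomness, and scaling a rate only changes $\gamma$. Running a clock with a fixed public probability lowers its $\gamma$, so finitely many clocks may share one value of $\gamma$. To add them, run one chosen uniformly at random.

(b) Let one respondent report heads with probability $bf(X)$, and take $\gamma=b$. The leakage is at most the entropy of this bit, hence at most $by\log\frac e{by}$. Now use $y\log(e\delta/y)\le\delta$.

(c) Repeat the sum clock until it rings, and output the index of the clock that rang. Wald's identity gives the leakage.

(d) A race between $a$ and $u$ has bias $q=a/(a+u)$, and $2q\le1-\eta/2$. Huber's algorithm gives a coin of bias $2q$ from at most $38/\eta$ races on average. Draw an integer $n\ge1$ with probability $2^{-n}$, and output heads if $n$ such coins all show heads. The probability of heads is $\sum_{n\ge1}q^n=a/u$, and the mean of $n$ is $2$. $\blacksquare$

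All four constructions keep the expected number of respondents finite.

**Lemma 2.** *Let $\mathcal E\subseteq\mathcal X$ and $b>0$. Outside a subset of $\mathcal E$ of $p_0$-mass at most $5^mb$, every $x\in\mathcal E$ satisfies*

$$r(x)=3\,q^+r-2\,q^-r$$

*for some probability vectors $q^\pm$ supported on $\mathcal E$, with $q^\pm\le p_0/b$.*

*Proof.* The claim is trivial if $p_0(\mathcal E)\le b$. Otherwise, let $\mathcal Z$ be the compact convex set of means $qr$, where $q$ ranges over the probability vectors on $\mathcal E$ with $q\le p_0/b$. The vector $q_0=p_0(\cdot\mid\mathcal E)$ satisfies $0<q_0<p_0/b$ on $\mathcal E$. Hence $\mathcal Z$ contains a neighborhood of $y_0=q_0r$ in the affine hull of $r(\mathcal E)$. It follows that $\mathcal Z-\mathcal Z$ is the unit ball of a norm on the parallel linear space.

Put $s(x)=\|r(x)-y_0\|$. If $s(x)\le2$, then $r(x)=y_0+2y_1-2y_2$ with $y_1,y_2\in\mathcal Z$. This has the required form, because $(y_0+2y_1)/3\in\mathcal Z$.

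By the usual volume bound, the unit sphere has a $\frac12$-net of at most $5^m$ points. For a net point $v$, let $\mathcal E_v$ consist of the letters $x\in\mathcal E$ with

$$s(x)>2,\qquad\|r(x)-y_0-s(x)v\|\le s(x)/2.$$

Suppose $p_0(\mathcal E_v)\ge b$, and let $q=p_0(\cdot\mid\mathcal E_v)$. Then $qr\in\mathcal Z$, so $\|qr-y_0\|\le1$. But the triangle inequality gives $\|qr-y_0\|\ge\frac12qs>1$. Thus each $\mathcal E_v$ has mass less than $b$, and these sets cover $\{s>2\}$. $\blacksquare$

From now on, set $A=m$ in the simple case and $A=m\log^2(2m)$ in the mixture case.

**Lemma 3.** *For each $\lambda\ge A$ there is a finite set $\mathcal T_\lambda\subset\mathbb Z_{\ge0}^m$ with*

$$\sum_{\tau\in\mathcal T_\lambda}\prod_j(1+\tau_j)\le e^{C\lambda}\tag{8}$$

*and, for each letter $x$, a protocol called the screening of $x$. It consults a bounded number of respondents, and it either fails or outputs some $\tau\in\mathcal T_\lambda$. For every $\theta\in\mathcal H$:*

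*(a) its leakage is at most $C\lambda$;*

*(b) $\mathbb E_\theta\big[\mathbf 1\{\text{success}\}\sum_j\theta_j2^{-\tau_j}\big]\le4r_\theta(x)$;*

*(c) $\sum_xp_\theta(x)\,\mathbb P_\theta(\text{the screening of }x\text{ fails})\le e^{2-\lambda/(3A)}$.*

*Proof in the simple case.* Let $\mathcal B_j=\{x':r_j(x')\le r_j(x)\}$. For $j=1,\dots,m$ in turn, ask fresh respondents whether their letter lies in $\mathcal B_j$, until one says yes. Let $T_j$ be the number asked. Fail as soon as it is certain that $\prod_jT_j>e^\lambda$. Otherwise output $\tau_j=\lceil2\log_2T_j\rceil$.

The transcript is determined by the list of completed waiting times. The number of lists of $l$ positive integers with product at most $e^\lambda$ is at most

$$e^{2\lambda}\Big(\sum_{t\ge1}t^{-2}\Big)^l\le2^le^{2\lambda}.$$

Leakage is at most the logarithm of the number of transcripts, which gives (a). The same count and $1+\tau_j\le2T_j$ give (8).

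Under $p_k$, we have $\mathbb P(T_k=t)\le p_k(\mathcal B_k)\le r_k(x)$. Since $2^{-\tau_k}\le T_k^{-2}$, summing over $t$ gives (b).

For (c), draw $x$ from $p_k$ and let all the waits run to completion. The event $T_j>t$ requires $x$ to be the strict minimizer of $r_j$ among $t+1$ i.i.d. letters. Its probability is therefore at most $1/(t+1)$, which implies $\mathbb E\sqrt{T_j}\le2$. The arithmetic–geometric mean inequality gives $\mathbb E(\prod_jT_j)^{1/(2m)}\le2$. By Markov's inequality, the failure probability is at most $2e^{-\lambda/(2m)}$.

*Proof in the mixture case.* The *ranking* of a letter is the permutation that sorts the coordinates of $r$ at that letter, with ties broken by index. Let $\mathcal B_j$ consist of the letters $x'$ that have the ranking of $x$ and satisfy $r_j(x')\le r_j(x)$. Put $R=\lfloor\log_2(2m)\rfloor$ and $T=\lceil e^{\lambda/R}\rceil$.

A *pass* starts with $\mathcal S=\{1,\dots,m\}$ and proceeds in rounds. In each round, wait for a respondent whose letter lies in $\mathcal B_j$ for at least half of the indices $j\in\mathcal S$. That respondent names those indices, and they are removed from $\mathcal S$. All other respondents only say no. The pass ends when $\mathcal S$ is empty, which takes at most $R$ rounds.

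The screening runs two passes, and fails if any round receives $T$ negative answers. Otherwise it outputs $\tau_j=\lceil2\log_2(RT)\rceil$ for all $j$.

There are at most $(2^mT+1)^{2R}\le e^{C\lambda}$ transcripts, which gives (a). There is only one possible $\tau$, and $\prod_j(1+\tau_j)\le(C\lambda)^m$. This gives (8), because $\lambda\ge m\log m$.

For (b), relabel the hypotheses so that the ranking of $x$ is the identity, and thus $r_1(x)\le\dots\le r_m(x)$. Put $\sigma_j=\sum_{k\ge j}\theta_k$ and $\beta=\min_jp_\theta(\mathcal B_j)$. On $\mathcal B_j$ we have $r_k\le r_j(x)$ for all $k\le j$, so

$$p_\theta(\mathcal B_j)\le r_j(x)+\sigma_{j+1}.$$

Let $l$ be the least index with $r_l(x)\ge\sigma_{l+1}$. Taking $j=l$ gives $\beta\le2r_l(x)$. Taking $j=l-1$ gives $\beta\le2\sigma_l$, which also holds trivially if $l=1$. Hence

$$\beta^2\le4r_l(x)\sigma_l\le4r_\theta(x).$$

A successful pass meets every $\mathcal B_j$ within $RT$ respondents. Both passes therefore succeed with probability at most $(RT\beta)^2$. Since $2^{-\tau_j}\le(RT)^{-2}$, (b) follows.

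For (c), fix a ranking and a set $\mathcal S$. For letters with that ranking, write $x\to x'$ if $r_j(x')\le r_j(x)$ for at least half of the indices $j\in\mathcal S$. Any two such letters, equal or not, are related in at least one direction. Let $v=T^{-1/2}$, and let $\mathcal E$ be the set of these letters with $p_\theta\{x':x\to x'\}\le v$. Counting pairs gives $p_\theta(\mathcal E)^2\le2v\,p_\theta(\mathcal E)$, so $p_\theta(\mathcal E)\le2v$.

There are at most $2^mm!$ such sets $\mathcal E$. If $x$ lies in none of them, each round fails with probability at most $e^{-vT}\le v$. The left side of (c) is therefore at most

$$(2^{m+1}m!+2R)\,e^{-\lambda/(2R)}\le(2m)^{m(2-\lambda/(3A))}.$$

This proves (c) for $\lambda\ge6A$. For smaller $\lambda$, (c) is trivial. $\blacksquare$

### D. Proof of Theorem 2

We construct an exact sampler with leakage at most $CA$. It uses levels $i=0,\dots,J$, with

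$$\lambda_i=2^iA,\qquad\delta_i=8^{-i},$$

where $J$ is large enough that $e^{-\lambda_J}\le\min_xp_0(x)$. In Steps 1–3, fix a letter $x$ and abbreviate $r_\theta(x)$ to $r_\theta$. All inequalities between rates hold for every $\theta\in\mathcal H$.

**Step 1: approximate clocks.** Partition $\mathcal X$ according to the vector $(\lfloor r_j/\delta_i\rfloor)_{j\le m}$. Since the coordinates of $r$ sum to $m$, the number of classes is at most

$$\binom{m+m8^i}m\le e^{C\lambda_i}.$$

Let $\mathcal Q_i$ be the class of $x$, and put $\ell_i(x)=-\log p_0(\mathcal Q_i)$. Counting classes gives $p_0\{\ell_i>C\lambda_i+s\}\le e^{-s}$. Since $p_\theta\le mp_0$,

$$p_0(\ell_i^2)\le C\lambda_i^2,\qquad p_\theta(\ell_i^2)\le C\lambda_i^2.\tag{9}$$

The ratio $y_i=p_\theta(\mathcal Q_i)/p_0(\mathcal Q_i)$ is within $\delta_i$ of $r_\theta$. Define

$$u_i=12(1+2^{-i})(y_i+2\delta_i).$$

Using $3\delta_{i+1}\le\delta_i$, we obtain

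$$12(r_\theta+\delta_i)\le u_i\le72(r_\theta+\delta_i),\qquad u_{i+1}\le(1-2^{-i-2})u_i.\tag{10}$$

Apply Lemma 1(a),(b) with $f=\mathbf 1_{\mathcal Q_i}/p_0(\mathcal Q_i)$, $b=p_0(\mathcal Q_i)$ and $\delta=\delta_i$. This gives a clock of rate $u_i$ with

$$\rho(u_i)\le C(r_\theta+\delta_i)(\ell_i+\lambda_i).\tag{11}$$

**Step 2: pairs of clocks with exact difference.** For $i<J$ and $\tau\in\mathcal T_{\lambda_i}$, partition $\mathcal X$ into *cells* according to the vector

$$\big(\max\{\lfloor\log_2r_j\rfloor,\,-\tau_j-3i\}\big)_{j\le m},$$

where $\log_20=-\infty$. Every $x'$ in the cell of $x$ satisfies

$$r_j(x')\le2\big(r_j(x)+\delta_i2^{-\tau_j}\big).\tag{12}$$

The positive parts of the defining vector sum to at most $m$. There are therefore at most $4^m\prod_j(1+\tau_j+3i)$ cells for each $\tau$. By (8), the total number $N_i$ of cells over all $\tau$ is at most $e^{C\lambda_i}$.

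Apply Lemma 2 to every cell, with $b_i=e^{-2\lambda_i}/(5^mN_i)$. Let $\mathcal N_i$ be the union of the exceptional sets. Then

$$\log(1/b_i)\le C\lambda_i,\qquad p_\theta(\mathcal N_i)\le me^{-2\lambda_i}\le e^{-\lambda_i}.\tag{13}$$

If $x\notin\mathcal N_i$, take the vectors $q^\pm$ that Lemma 2 provides for $x$ in its cell, and put

$$e^+_{i,\tau}=3\,p_\theta(q^+/p_0),\qquad e^-_{i,\tau}=2\,p_\theta(q^-/p_0).$$

Lemma 2, (10), (12), (13) and Lemma 1(b) give

$$e^+_{i,\tau}-e^-_{i,\tau}=r_\theta,\qquad e^\pm_{i,\tau}\le u_i/2,\qquad\rho(e^\pm_{i,\tau})\le C(r_\theta+\delta_i)\lambda_i,\tag{14}$$

$$e^-_{i,\tau}\le4r_\theta+4\delta_i\sum_j\theta_j2^{-\tau_j}.\tag{15}$$

At level $i<J$, we use the screening of Lemma 3 with $\lambda=\lambda_i$, except that it fails at once if $x\in\mathcal N_i$.

At level $J$, the screening succeeds at once with $\tau=0$, and we take $e^+_{J,0}=r_\theta$ and $e^-_{J,0}=0$. The first of these clocks comes from $f=\mathbf 1_{\{x\}}/p_0(x)$. By the choice of $J$, (14) and (15) hold at this level too.

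**Step 3: a clock of rate $r_\theta$.** For each sign, define a clock $w^\pm$ as follows. Run the clock $u_0$, and output tails unless it rings. If it rings, enter level $0$. At level $i$, run the screening of $x$.

- If it returns $\tau$, flip a coin of bias $e^\pm_{i,\tau}/u_i$ and output the result.
- If it fails, flip a coin of bias $u_{i+1}/u_i$. Enter level $i+1$ on heads, and output tails otherwise.

These coins exist by Lemma 1(d), (10) and (14).

Let $F_i=F_i(x,\theta)$ be the product of the failure probabilities of the screenings at levels $0,\dots,i-1$, so that $F_0=1$ and $F_{J+1}=0$. Let $\gamma$ be the constant of the clock $u_0$. The continuation probabilities telescope, so level $i$ is entered with probability $\gamma u_iF_i$. The rates are therefore

$$w^\pm=\sum_{i=0}^JF_i\,\mathbb E_\theta\big[\mathbf 1\{\text{screening }i\text{ succeeds}\}\,e^\pm_{i,\tau}\big].$$

By (14),

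$$w^+-w^-=r_\theta\sum_{i=0}^J(F_i-F_{i+1})=r_\theta.$$

By (15) and Lemma 3(b),

$$w^-\le4r_\theta+16r_\theta\sum_i\delta_i\le23r_\theta.$$

Hence $w^-\le\frac{23}{24}w^+$. Now run $w^+$. If it rings, flip a coin of bias $w^-/w^+$, and ring if that coin shows tails. This is a clock of rate $r_\theta$, and Lemma 1(d) bounds its price by $C(\rho(w^+)+\rho(w^-))$. The last coin is almost surely never used when $w^+=0$.

To bound $\rho(w^\pm)$, consider the leakage incurred after entering level $i$. The screening leaks at most $C\lambda_i$. By Lemma 1(d), (11) and (14), the coin that follows leaks at most

$$C2^i(r_\theta+\delta_i)(\ell_i+\ell_{i+1}+\lambda_i)/u_i.$$

Multiply by $u_iF_i$, sum over the levels, and add $\rho(u_0)$. The clock of rate $r_\theta(x)$ thus has price at most

$$\rho_x=C\sum_{i=0}^J2^iF_i\,\big(r_\theta(x)+\delta_i\big)\big(\ell_i(x)+\ell_{i+1}(x)+\lambda_i\big).\tag{16}$$

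**Step 4: the sampler.** Scale the clock of each letter $x$ by $p_0(x)$, and race all these clocks. Their rates are $p_\theta(x)$, which sum to one. By Lemma 1(c), the output has law exactly $p_\theta$, and the leakage is at most $\sum_xp_0(x)\rho_x$.

By (9), the terms of (16) containing $\delta_i$ contribute at most

$$C\sum_i2^i8^{-i}\lambda_i\le CA.$$

In the remaining terms, $p_0(x)r_\theta(x)=p_\theta(x)$. Lemma 3(c) and (13), applied at level $i-1$, give

$$\sum_xp_\theta(x)F_i^2\le\sum_xp_\theta(x)F_i\le Ce^{-2^i/6},$$

and this is trivially true for $i=0$. By Cauchy–Schwarz and (9), these terms contribute at most

$$C\sum_i2^ie^{-2^i/12}\lambda_i\le CA.$$

The leakage is therefore at most $CA$. The sampler is built from finitely many screenings and applications of Lemma 1, so its expected number of respondents is finite. In the simple case, every report is one bit. $\blacksquare$

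### E. Proofs of Corollary 1 and Proposition 2

*Corollary 1.* Run the sampler on fresh respondents whenever the procedure requests a sample. Wald's identity gives part 1.

For part 2, put the $N=\lceil Ln/\epsilon\rceil$ respondents in a uniformly random public order, and stop if they run out. By (2) and symmetry, each respondent leaks at most $Ln/N\le\epsilon$. By Markov's inequality, they run out with probability at most $nK_\theta/N\le\epsilon K_\theta/L$. $\blacksquare$

*Proposition 2.* Let $p_m$ be uniform on $\{\pm1\}^{m-1}$, and let $p_j(x)=p_m(x)(1+x_j/2)$ for $j<m$. For a mechanism with input $X\sim p_m$ and output $Y$, let $\mu_j$ be the conditional mean of the $j$th coordinate of $X$ given $Y$. Since $-\log(1+v)\le-v+v^2$ for $|v|\le\frac12$,

$$\sum_{j<m}D(p_mW\|p_jW)\le\tfrac14\sum_{j<m}\mathbb E\mu_j^2\le\tfrac12I(p_m,W).$$

The last step uses Pinsker's inequality and the independence of the coordinates. By (2) and (3), every protocol leaks at least $2\sum_{j<m}D(P_m\|P_j)$ under $p_m$.

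If the protocol outputs $n$ independent exact samples, then $D(P_m\|P_j)\ge nD(p_m\|p_j)\ge n/8$. This gives the first claim.

For the second, compare the empirical mean of each coordinate with $1/4$. By Hoeffding's inequality, this test errs with probability at most $me^{-n/32}\le\alpha$, where $\alpha=e^{-n/64}\le1/16$. Any protocol whose errors are at most $\alpha$ satisfies

$$D(P_m\|P_j)\ge(1-\alpha)\log(1/\alpha)-\log2\ge n/100.\qquad\blacksquare$$

## VI. ILLUSTRATION OF RESULTS

For two hypotheses, Theorem 1 gives the following worst-case values.

| Fraction $c$ of exact samples | 0.01 | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Leakage per respondent (bits) | 0.024 | 0.252 | 1.5 | 4.22 | 7.63 |

For example, suppose that a population is an unknown mixture of two known income profiles, and the question is whether one weight exceeds $1\%$. At $1.5$ bits per respondent, half of the reports are distributed exactly as raw records, however finely income is recorded.

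For three hypotheses, let $\mathcal X$ consist of $N\ge3$ equally spaced angles, and put

$$p_k(x)=\frac1N\Big(1+\frac12\cos\big(x-\tfrac{2\pi k}3\big)\Big),\qquad k=1,2,3.$$

The vectors $r(x)$ lie on a circle, so each is an extreme point of their convex hull. If (4) holds for all three hypotheses, then $\mathbb E[r(X)\mid\hat X=x]=r(x)$ under $p_0$. Every unerased report must then be the respondent's own letter, and the leakage grows like $c\log N$.

In contrast, $f(x')=1+\cos(x'-x)$ is bounded by $2$ and satisfies $r_\theta(x)=2p_\theta f-1$. Since $r_\theta(x)\ge\frac12$, Lemma 1 alone gives a clock of rate $r_\theta(x)$ at constant price. This example needs no screening because its likelihood ratios are bounded below.

## VII. Discussion and Concluding Remarks

Under mutual information privacy, the worst-case leakage needed to replace one raw sample is of order $m$ for $m$ hypotheses on a finite alphabet. This bounds the cost of every test through a single protocol. The memoryless model of [1] attains a distribution-free bound for two hypotheses, with the sharp function $\kappa$, and attains none for three.

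Three questions remain open. For mixtures, the upper bound $m\log^2(2m)$ and the lower bound of order $m$ do not match. The constant in Theorem 2 is large, and its best value is unknown. Finally, the interactive sampler waits for rare answers, and its expected number of respondents is not bounded here in terms of $m$ alone. For $m\ge3$, the overhead $O(m/\epsilon)$ is therefore proved only in the high privacy limit. The joint tradeoff between leakage and population size at a fixed $\epsilon$ is not determined.
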